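# Asymptotic minimization of convex functions with a common minimizer and unknown optimal values

Claude

*Autonomous unpublished manuscript*

## —A step-size rule in Hilbert space and a nearly matching lower bound

**Abstract** The Adaptive Projected Subgradient Method (APSM) asymptotically minimizes a sequence of convex functions with a common minimizer, but its step size needs the optimal value of every function. We remove this requirement in every separable Hilbert space, by a step size that uses only the iterates and the directions of the subgradients. We assume that these subgradients are bounded, and that some fixed point of the strongly attracting nonexpansive constraint mapping eventually minimizes every function over the range of that mapping. Then the optimality gap tends to zero. It exceeds $\varepsilon$ at most $O(k\varepsilon^{-2}\log^4(2k/\varepsilon))$ times, where $k$ is the number of leading basis vectors needed to approximate the minimizer within a small multiple of $\varepsilon$. In infinite dimension, every deterministic first-order method whose gap always tends to zero has worst-case count $\Omega(k\varepsilon^{-2})$ for large $k$. For deterministic methods, the condition on the range cannot be dropped either. Finally, under martingale difference noise of bounded conditional variance, the same step size makes the a priori excess error of the LMS filter vanish almost surely, for arbitrary bounded predictable inputs.

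**Key words** Asymptotic Minimization, Unknown Optimal Value, Subgradient, Oracle Lower Bound, Adaptive Filtering.

## 1. Introduction

A projection based adaptive filter responds to each new datum by moving toward a convex set that is believed to contain the unknown system. Yamada and Ogura [1] recast this as the *asymptotic minimization* of a sequence of convex functions $\Theta_n$ on a real Hilbert space $\mathcal H$. Slavakis, Yamada and Ogura [2] added multiple a priori constraints, represented by the fixed point set of a strongly attracting nonexpansive mapping $T$. Their APSM is

$$u_{n+1}=T\Big(u_n-\lambda_n\frac{\Theta_n(u_n)}{\|\Theta_n'(u_n)\|^2}\Theta_n'(u_n)\Big).\tag{1}$$

The point $u_n$ is chosen before $\Theta_n$ is seen, and no model is imposed on how the functions vary. Still, for functions with a common minimizer and bounded subgradients, the *gap*

$$\Delta_n:=\Theta_n(u_n)-\Theta_n^*,\qquad \Theta_n^*:=\inf_{\mathrm{Fix}(T)}\Theta_n,$$

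tends to zero. The proof shows that $\Delta_n>\varepsilon$ at only $O(\varepsilon^{-2})$ instants.

This theory, including its later extension [3], assumes $\Theta_n^*=0$. The step in (1) is Polyak's [4], so the optimal value of each function must be known. That is natural for distances to consistent sets. It is not natural for expected losses in noise, or for objectives whose constraints are active.

The usual remedies do not fill this gap. Level methods [5] learn the optimal value of one function by returning to it, whereas here each function may appear only once. Online gradient descent [6] controls only the average gap, and no prescribed sequence of step lengths guarantees $\Delta_n\to0$ (Remark 7). In $\mathbb R^d$, with a known bound on the minimizer, cutting-plane and variable-metric methods keep $\sum_n\Delta_n$ bounded: by $\exp(O(d\log d))$ in Gollapudi et al. [7], and by $O(d)$ in the recent work of Cai et al. [8]. These bounds are void in the infinite-dimensional spaces for which the APSM was formulated. To our knowledge, it was not known whether any method can achieve $\Delta_n\to0$ there without the optimal values.

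We answer this question and determine what the missing information costs.

- Only the step size in (1) needs to change. If a common minimizer $z\in\mathrm{Fix}(T)$ is optimal over the range of $T$, and the subgradients are bounded, then $\Delta_n\to0$. The APSM count $\varepsilon^{-2}$ is multiplied, up to logarithms, by the number $k$ of leading coordinates that describe $z$ to accuracy of order $\varepsilon$. The rule knows neither $k$ nor $\varepsilon$ (Theorem 6).
- In infinite dimension, the product $k\varepsilon^{-2}$ is necessary for every deterministic first-order method that always achieves $\Delta_n\to0$ (Theorem 8).
- If $z$ is optimal only over $\mathrm{Fix}(T)$, and $T$ is a black box, then no deterministic method always succeeds in infinite dimension (Theorem 9).
- The same rule tolerates persistent observation noise and randomly reversed subgradients, with no excitation condition (Section 5).

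Several ingredients are borrowed. Storing a datum only when earlier data explain it poorly is the idea of kernel sparsification [9] and selective sampling [10]. He, Zhou and Gu [11] run such tests at many accuracy levels to bound the number of $\varepsilon$-suboptimal rounds in finite-dimensional linear bandits. The determinant argument goes back at least to Lai and Wei [12], and its splitting into a head and a tail appears in [13]. The lower bounds use resisting oracles [14]. The new step is Proposition 5, which turns these tests into square-summable step sizes that work for every vector of the space.

## 2. Preliminaries

Let $\mathcal H$ be a real separable Hilbert space with a fixed orthonormal basis $e_1,e_2,\dots$. Put $\mathcal H_k:=\mathrm{span}\{e_1,\dots,e_k\}$, with $\mathcal H_k:=\mathcal H$ if $k\ge\dim\mathcal H$. We write $d(x,S)$ for the distance from $x$ to $S$, and $B[x,\rho]$ for a closed ball. For every $z\in\mathcal H$,

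$$\delta_k(z):=d(z,\mathcal H_k)\to0\qquad(k\to\infty).$$

The operator $b\otimes b$ maps $x$ to $\langle b,x\rangle b$, and $\log$ is the natural logarithm.

### 2.1 Nonexpansive mappings and subgradients

A nonexpansive $T:\mathcal H\to\mathcal H$ with $\mathrm{Fix}(T)\ne\emptyset$ is *strongly attracting*, or *$\eta$-attracting* with $\eta>0$, if

$$\eta\|x-T(x)\|^2\le\|x-z\|^2-\|T(x)-z\|^2,\qquad\forall x\in\mathcal H,\ \forall z\in\mathrm{Fix}(T).$$

For a continuous convex $\Theta:\mathcal H\to\mathbb R$, the symbol $\Theta'(u)$ denotes a subgradient at $u$. Thus $\Theta(u)-\Theta(x)\le\langle\Theta'(u),u-x\rangle$ for all $x$.

**[Fact 1]** [15, Chapters 12 and 16] Let $f:\mathcal H\to\mathbb R$ be continuous and convex, with a minimizer. Then $f+\frac12\|\cdot-x\|^2$ has a unique minimizer $p=\mathrm{prox}_f(x)$, and $x-p\in\partial f(p)$. The mapping $\mathrm{prox}_f$ is 1-attracting nonexpansive, with $\mathrm{Fix}(\mathrm{prox}_f)=\arg\min f$. □

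### 2.2 Almost supermartingales and determinants

**[Fact 2]** [16] Let $X_n,Y_n,\alpha_n,\beta_n\ge0$ be adapted to a filtration $(\mathcal F_n)$. Suppose that, almost surely (a.s.),

$$\mathbb E[X_{n+1}\mid\mathcal F_n]\le(1+\alpha_n)X_n-Y_n+\beta_n,\qquad\sum_n(\alpha_n+\beta_n)<\infty.$$

Then a.s. $(X_n)$ has a finite limit and $\sum_nY_n<\infty$. Deterministic sequences are a special case. □

**[Fact 3]** If vectors $c_1,\dots,c_M$ of a Hilbert space have Gram matrix $G$, then

$$\det(I+G)=\prod_{j=1}^M\Big(1+\Big\langle c_j,\big(I+\sum_{i<j}c_i\otimes c_i\big)^{-1}c_j\Big\rangle\Big).$$

Indeed, both sides equal the determinant of $I+\sum_jc_j\otimes c_j$ on the span of the $c_j$. □

### 2.3 A step-size rule

Let $\mathcal K$ be a real separable Hilbert space with an ordered orthonormal basis. Let $P_k$ be the projection onto the span of the first $k$ basis vectors, with $P_k=I$ if $k\ge\dim\mathcal K$.

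**[Definition 4]** Let $(b_n)_{n\ge0}\subset\mathcal K$ satisfy $\|b_n\|\le1$. A *level* is a pair of integers $\ell\ge0$, $m\ge1$. For a given level, write

$$K:=2^\ell,\qquad\tau:=2^{-m},\qquad q:=\ell+m.$$

The level builds a set $D=D^{\ell,m}$ of instants recursively. At time $n$, let

$$V_n:=P_K+\tau^{-2}(I-P_K)+\frac1K\sum_{j\in D,\,j<n}b_j\otimes b_j,\qquad s_n=s_n^{\ell,m}:=\langle b_n,V_n^{-1}b_n\rangle^{1/2}.$$

Put $n$ into $D$ if and only if $n\ge2^q$ and $s_n>2\tau$. The step size is

$$\gamma_n:=\max\Big\{\frac1{\sqrt{n+2}\,\log(n+2)},\ \max_{(\ell,m):\,n\in D^{\ell,m}}\frac{s_n^{\ell,m}}{2^\ell(\ell+m)^2}\Big\},\tag{2}$$

where an empty maximum is zero. □

The number $\gamma_n$ depends only on $b_0,\dots,b_n$, and not on their signs. At time $n\ge2$, at most $(\log_2n)^2$ levels are active. By Fact 3, $\gamma_n$ can be computed in polynomially many operations from the inner products and the first $n$ coordinates of these vectors.

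The term $\tau^{-2}(I-P_K)$ has two roles. It gives every vector of $\mathcal K$ a finite $V_n$-norm, so no truncation error accumulates. It also ensures that only finitely many instants pass the threshold $2\tau$.

**[Proposition 5]** For every sequence $(b_n)$ in the unit ball of $\mathcal K$, the following hold.

1. Each set $D^{\ell,m}$ is finite, and $\sum_n\gamma_n^2\le26$.

2. Let $v\in\mathcal K$, $p\in[1,2]$ and $\Lambda\ge1$ satisfy $\|v\|\le\Lambda$ and $\sum_n\gamma_n|\langle b_n,v\rangle|^p\le\Lambda$. If $\varepsilon\in(0,1]$, $k\ge1$ and $\|v-P_kv\|\le\varepsilon/4$, then
$$\#\{n:|\langle b_n,v\rangle|>\varepsilon\}\le C_0\Lambda^2\,k\,\varepsilon^{-2p}\log^4(2\Lambda k/\varepsilon),$$
where $C_0$ is an absolute constant. In particular, $\langle b_n,v\rangle\to0$. □

**Proof of Proposition 5.1.**

Fix a level. Take the first $M$ elements of $D$, and let $S$ be the sum of $s_n^2$ over them. The admission test gives $4\tau^2M\le S$. Also $s_n\le1$, because $V_n\succeq I$.

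Let $Q:=P_K+\tau^2(I-P_K)=V_0^{-1}$, and apply Fact 3 to the $M$ vectors $K^{-1/2}Q^{1/2}b_n$. This yields

$$\prod(1+s_n^2/K)=\det(I+G_1+G_2),$$

where $G_1$ and $G_2$ are the Gram matrices of the vectors $K^{-1/2}P_Kb_n$ and $\tau K^{-1/2}(I-P_K)b_n$, respectively.

The matrix $G_1$ has rank at most $K$ and trace at most $M/K$. The arithmetic-geometric mean inequality therefore gives $\det(I+G_1)\le(1+M/K^2)^K$. With $W:=(I+G_1)^{-1/2}\preceq I$, we also have

$$\log\frac{\det(I+G_1+G_2)}{\det(I+G_1)}=\log\det(I+WG_2W)\le\mathrm{tr}\,G_2\le\frac{\tau^2M}K\le\frac S{4K}.$$

Since $\log(1+t)\ge t/2$ on $[0,1]$, it follows that

$$\frac S{2K}\le K\log\Big(1+\frac M{K^2}\Big)+\frac S{4K}.$$

Put $x:=S/(4K^2)$. Then

$$x\le\log(1+x/\tau^2)\le\log(1+x)+2m\log2\le\frac x2+\frac15+2m\log2,$$

so $x\le4m$. This bounds $M$, hence $D$ is finite and

$$\sum_{n\in D}s_n^2\le16mK^2.$$

Summing over the levels, grouped by $q$, we obtain

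$$\sum_n\gamma_n^2\le\sum_{j\ge2}\frac1{j\log^2j}+16\sum_{q\ge1}\frac{q(q+1)}{2q^4}\le3+23.\qquad□$$

**Proof of Proposition 5.2.**

Choose $\ell$ with $k\le K=2^\ell<2k$. Let $m\ge1$ be the least integer with

$$2^m\ge4(\ell+m)^2\Lambda\varepsilon^{-p}.\tag{3}$$

We work at the level $(\ell,m)$. Since $D$ is finite, $V_n$ increases to a final operator $V$. Put

$$\rho_n:=|\langle b_n,v\rangle|,\qquad X:=2\tau\langle v,Vv\rangle^{1/2}.$$

We may assume $v\ne0$, so that $X>0$. By the Cauchy–Schwarz inequality,

$$\rho_n\le s_n\langle v,V_nv\rangle^{1/2}\le\frac{s_n}{2\tau}X.\tag{4}$$

For $n\in D$, we have $s_n/(2\tau)>1$, and $s_n\le Kq^2\gamma_n$ by (2). Since $0\le2-p\le1$, (4) gives

$$\rho_n^2\le\rho_n^p\Big(\frac{s_n}{2\tau}X\Big)^{2-p}\le\frac{Kq^2}{2\tau}X^{2-p}\gamma_n\rho_n^p.$$

Sum over $D$, and use (3) in the form $q^2\Lambda\le\varepsilon^p/(4\tau)$:

$$\sum_{n\in D}\rho_n^2\le\frac K{8\tau^2}\varepsilon^pX^{2-p}.\tag{5}$$

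Inequality (3) also gives $\tau\|v\|\le\varepsilon/4$. Hence

$$X^2=4\tau^2\|P_Kv\|^2+4\|v-P_Kv\|^2+\frac{4\tau^2}K\sum_{n\in D}\rho_n^2\le\frac{\varepsilon^2}2+\frac{\varepsilon^pX^{2-p}}2.$$

If $X>\varepsilon$, the right side would be less than $X^2$. Thus $X\le\varepsilon$.

By (4), every $n\ge2^q$ outside $D$ has $\rho_n\le\varepsilon$. By (5), at most $K/(8\tau^2)$ elements of $D$ have $\rho_n>\varepsilon$. Since $2^q=K/\tau$ and $\tau\le1/2$,

$$\#\{n:\rho_n>\varepsilon\}\le K/\tau^2.$$

It remains to estimate $\tau$. Condition (3) fails for $m=1$, so minimality gives $\tau^{-1}\le8q^2\Lambda\varepsilon^{-p}$. The count is therefore at most $128\,kq^4\Lambda^2\varepsilon^{-2p}$. Moreover, $2^q\le16kq^2\Lambda\varepsilon^{-2}$ and $q^2\le5\cdot2^{q/2}$, so $q\le2\log_2(80k\Lambda\varepsilon^{-2})$. This proves the bound. A suitable $k$ exists for every $\varepsilon$, and hence $\rho_n\to0$. □

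## 3. The APSM without the Optimal Values

Let $\mathcal K:=\mathbb R\times\mathcal H$, with basis $(1,0),(0,e_1),(0,e_2),\dots$. To a point $u_n$ and a direction $a_n$ with $\|a_n\|\le1$, associate

$$b_n:=\frac{(\langle a_n,u_n\rangle,\ a_n)}{\nu_n},\qquad\nu_n:=\sqrt{1+\langle a_n,u_n\rangle^2}.\tag{6}$$

Then $\|b_n\|\le1$. For $z\in\mathcal H$ and $v:=(1,-z)$,

$$\langle a_n,u_n-z\rangle=\nu_n\langle b_n,v\rangle,\qquad\|v-P_{k+1}v\|=\delta_k(z).\tag{7}$$

**[Theorem 6]** (*Asymptotic minimization with unknown optimal values*) Let $\Theta_n:\mathcal H\to\mathbb R$ be continuous and convex, and let $T$ be $\eta$-attracting nonexpansive. Put $\Omega_n:=\{x\in\mathrm{Fix}(T):\Theta_n(x)=\Theta_n^*\}$. Assume that, for some $N_0\ge0$,

a. $\Omega:=\bigcap_{n\ge N_0}\Omega_n\ne\emptyset$;

b. $\Theta_n(x)\ge\Theta_n^*$ for all $x\in T(\mathcal H)$ and $n\ge N_0$.

Starting from $u_0\in T(\mathcal H)$, define

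$$u_{n+1}:=T(u_n-\gamma_na_n),\qquad a_n:=\frac{\Theta_n'(u_n)}{\|\Theta_n'(u_n)\|},\tag{8}$$

where $a_n:=0$ if $\Theta_n'(u_n)=0$, and $\gamma_n$ is given by (2) and (6). Fix $z\in\Omega$. There is a constant $C$, depending only on upper bounds for $\|u_0\|$, $\|z\|$ and $N_0$, for which the following hold.

1. (*Quasi-monotone approximation*) For all $x\in\Omega$ and $n\ge N_0$,
$$\|u_{n+1}-x\|^2\le\|u_n-x\|^2+\gamma_n^2.$$
Moreover, $\sum_n\|u_n-T(u_n)\|^2<\infty$.

2. (*Asymptotic optimality*) Suppose that $\|\Theta_n'(u_n)\|\le L$ for all $n$. Then $\lim_n\Delta_n=0$, and
$$\sum_{n=N_0}^N\Delta_n\le CL\sqrt{N+2}\,\log(N+2),\qquad\forall N\ge N_0.$$

3. (*Number of suboptimal instants*) Under the same bound $L$, for all $\varepsilon\in(0,1]$ and $k\ge1$ with $\delta_k(z)\le\varepsilon/C$,
$$\#\{n\ge N_0:\Delta_n>L\varepsilon\}\le C\,k\,\varepsilon^{-2}\log^4(2k/\varepsilon).$$

4. (*Strong convergence*) Suppose that $\Pi\cap B[z,\rho]\subset\Omega$ for some closed hyperplane $\Pi\ni z$ and some $\rho>0$. Then $u_n$ converges strongly to a point $\hat u\in\mathrm{Fix}(T)$. If $(\Theta_n'(u_n))$ and $(\Theta_n'(\hat u))$ are bounded, then also $\Theta_n(\hat u)-\Theta_n^*\to0$. □

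Condition b is automatic when $T$ is a metric projection. For general $T$, it follows from the assumption $\Theta_n\ge0=\Theta_n^*$ of [2]. The recursion (8) evaluates no function, and uses none of $L$, $N_0$, $\eta$ or $\|z\|$.

**Proof of Theorem 6.1.**

Put $r_n:=\langle a_n,u_n-z\rangle$ and $w_n:=u_n-\gamma_na_n$. Since $T$ is $\eta$-attracting,

$$\|u_{n+1}-z\|^2+\eta\|u_{n+1}-w_n\|^2\le\|u_n-z\|^2-2\gamma_nr_n+\gamma_n^2.\tag{9}$$

Every $u_n$ lies in $T(\mathcal H)$. Conditions a and b therefore give

$$0\le\Delta_n\le\|\Theta_n'(u_n)\|\,r_n,\qquad\forall n\ge N_0.\tag{10}$$

So $r_n\ge0$ for these $n$; if the subgradient vanishes, then $r_n=0$. As $z\in\Omega$ was arbitrary, the first assertion follows from (9).

By Proposition 5.1 and Fact 2, $\|u_n-z\|$ converges and $\sum_n\|u_{n+1}-w_n\|^2<\infty$. Both $\|u_n-T(u_n)\|$ and $\|u_{n+1}-u_n\|$ are at most $2\gamma_n+\|u_{n+1}-w_n\|$. Hence both are square summable. □

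**Proof of Theorem 6.2 and Theorem 6.3.**

For $n\le N_0$, nonexpansivity gives

$$\|u_n-z\|\le\|u_0-z\|+\sum_{j<N_0}\gamma_j\le R:=\|u_0-z\|+\sqrt{26N_0}.$$

Summing (9) from $N_0$ on, we find

$$\sup_n\|u_n-z\|^2\le R^2+26,\qquad\sum_{n\ge0}\gamma_n|r_n|\le A:=R\sqrt{26N_0}+\tfrac12(R^2+26).$$

In particular, $1\le\nu_n\le\nu:=1+\|z\|+\sqrt{R^2+26}$.

By (7), Proposition 5.2 applies to $v=(1,-z)$ with $p=1$ and $\Lambda:=\max\{A,\|v\|\}$. Thus $r_n\to0$, and (10) gives $\Delta_n\to0$. The bound on $\sum\Delta_n$ follows from $\sum_n\gamma_n|r_n|\le A$ and the first entry of (2).

Finally, for $n\ge N_0$, the inequality $\Delta_n>L\varepsilon$ implies $|\langle b_n,v\rangle|>\varepsilon/\nu$. If $\delta_k(z)\le\varepsilon/(4\nu)$, apply Proposition 5.2 with $k+1$ and $\varepsilon/\nu$ in place of $k$ and $\varepsilon$. Absorbing $\Lambda$ and $\nu$ into $C$ gives the stated count. □

**Proof of Theorem 6.4.**

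We adapt the hyperplane criterion of [1] to summable errors. Let $P$ be the orthogonal projection onto $\Pi-z$, and put $h_n:=P(u_{n+1}-u_n)$. If $h_n\ne0$, apply Theorem 6.1 to $x=z-\rho h_n/\|h_n\|\in\Omega$; otherwise apply it to $z$. In either case,

$$2\rho\|h_n\|\le\|u_n-z\|^2-\|u_{n+1}-z\|^2+\gamma_n^2,\qquad\forall n\ge N_0.$$

Hence $P(u_n-z)$ converges strongly.

Let $t_n$ be the coordinate of $u_n-z$ along a unit normal of $\Pi$. Since $\|u_n-z\|$ converges, so does $|t_n|$. Since $t_{n+1}-t_n\to0$, the sequence $t_n$ itself converges. Thus $u_n\to\hat u$, and $\hat u\in\mathrm{Fix}(T)$ by Theorem 6.1. The last assertion follows from

$$0\le\Theta_n(\hat u)-\Theta_n^*\le\Delta_n+\|\Theta_n'(\hat u)\|\,\|\hat u-u_n\|.\qquad□$$

**[Remark 7]** No positive sequence $(\gamma_n)$ fixed in advance can replace (2). Take $\mathcal H=\mathbb R^2$, $T=I$ and $u_0=0$.

If $\gamma_n\to0$, choose an infinite set $E$ with $\sum_{n\in E}\gamma_n\le1/2$. Let $\Theta_n(x)=|x_2-1|$ for $n\in E$, and $\Theta_n(x)=|x_1-1|$ otherwise. Then $\Delta_n\ge1/2$ on $E$.

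If $\gamma_n\not\to0$, use $|x_1-1|$ throughout, with subgradients of norm one. Then $\Delta_n+\Delta_{n+1}\ge\gamma_n$. □

## 4. Limits of Asymptotic Minimization

In this section $\mathcal H$ is infinite-dimensional.

### 4.1 The count $k\varepsilon^{-2}$ is necessary

Let $T=I$. An *instance* consists of nonnegative 1-Lipschitz convex functions $\Theta_n$, $n\ge0$, with a common minimizer in $B[0,2]$, together with subgradient selections $\Theta_n'$.

A *first-order method* computes $u_n$ deterministically from the pairs $(\Theta_j(u_j),\Theta_j'(u_j))$, $j<n$. Its memory, computation and directions of movement are unrestricted. Call it *universal* if $\Delta_n\to0$ on every instance.

By Theorem 6, the method (8) with $u_0=0$ is universal. If there is a common minimizer in $\mathcal H_k\cap B[0,2]$, its gap exceeds $\varepsilon\in(0,1]$ at most $Ck\varepsilon^{-2}\log^4(2k/\varepsilon)$ times, with an absolute constant $C$.

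**[Theorem 8]** (*Lower bound*) For every universal first-order method, there are $c>0$ and $k_0$ with the following property. For all $k\ge k_0$ and $\varepsilon\in(0,1/3]$, some instance with a common minimizer in $\mathcal H_k\cap B[0,2]$ satisfies

$$\#\{n:\Delta_n>\varepsilon\}\ge c\,k\,\varepsilon^{-2}.\qquad□$$

**Proof.**

The idea is that a faster method can be lured away from the true minimizer. Each lure changes that minimizer so little that it can be repeated forever.

*Step 1: from vectors to instances.* Take a finite or infinite list $g_0,g_1,\dots$ in $B[0,1]$, and answer the method at time $n$ with the pair $(\|u_n\|+2,\ g_n)$. This determines its iterates. Call $z\in B[0,2]$ *compatible* with the list if

$$r_n(z):=\langle g_n,u_n-z\rangle\ge0$$

for every index of the list. Extend a finite list by zeros. For a compatible $z$, define

$$\Theta_n(x):=\|u_n\|+2+\max\{\langle g_n,x-u_n\rangle,\ -r_n(z)\}.$$

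This function is nonnegative, convex, 1-Lipschitz and minimized at $z$. At $u_n$ it has the announced value, and $g_n$ is a subgradient there. We obtain an instance on which the method produces the same iterates, with $\Delta_n=r_n(z)$.

*Step 2: one stage.* Suppose that the conclusion fails. We build a list in stages $i=1,2,\dots$. Stage $i$ starts with a finite list contained in some $\mathcal H_d$, and a compatible $y\in\mathcal H_d$ with $\|y\|^2\le1-2^{1-i}$. Initially the list is empty, $d=1$ and $y=0$.

Let $c:=2^{-i}/18$. By our supposition, there are $k\ge2d+4$ and $\varepsilon\in(0,1/3]$ such that

$$\#\{n:\Delta_n>\varepsilon\}<ck\varepsilon^{-2}\tag{11}$$

on every instance with a common minimizer in $\mathcal H_k\cap B[0,2]$. Set

$$J:=k-d-1\ge k/2,\qquad\alpha:=6\varepsilon/J\le1,\qquad w:=e_{d+1}.$$

Let $v_j:=e_{d+1+j}$ for $1\le j\le J$, and let $\bar v$ be their average.

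As long as $\langle w,u_n\rangle\le1/2$, we play an *ordinary round* as follows. Choose $j(n)$ with $\langle\bar v-v_{j(n)},u_n\rangle\ge0$, which is possible because the vectors $\bar v-v_j$ sum to zero. Choose an unused basis vector of index greater than $k$, and let $f_n$ be this vector with a sign such that $\langle f_n,u_n\rangle\ge0$. Append

$$g_n:=\tfrac12\big(\bar v-v_{j(n)}-\alpha w+f_n\big).$$

Then $\|g_n\|\le1$ and

$$\langle g_n,u_n\rangle\ge-\alpha/4.\tag{12}$$

Consider the $J$ points $z_j:=y+w+3\varepsilon v_j\in\mathcal H_k\cap B[0,2]$. They agree with $y$ on $\mathcal H_d$, so they are compatible with the earlier stages. In an ordinary round,

$$\langle g_n,z_j\rangle=-\frac\alpha4-\frac{3\varepsilon}2\mathbf 1_{\{j=j(n)\}}.$$

By (12), all the $z_j$ remain compatible, and $r_n(z_{j(n)})>\varepsilon$.

After $t$ ordinary rounds, some index $j$ has been chosen at least $t/J$ times. Apply Step 1 to that $z_j$. Then (11) gives

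$$t<cJk\varepsilon^{-2}\le2cJ^2\varepsilon^{-2}.\tag{13}$$

So the method must output a point with $\langle w,u_n\rangle>1/2$, after a number $t$ of ordinary rounds that satisfies (13). At that instant, append $g_n:=w$ and end the stage.

Now define

$$y':=y-\frac\alpha2\sum f_n,$$

where the sum runs over the ordinary rounds of this stage. By (13),

$$\|y'-y\|^2=9t\varepsilon^2/J^2<18c=2^{-i}.$$

The increment is orthogonal to $\mathcal H_d$. Hence $\|y'\|^2\le1-2^{-i}$, and $r_n(y')=r_n(y)$ in the earlier stages. In each ordinary round, $\langle g_n,y'\rangle=-\alpha/4$, so $r_n(y')\ge0$ by (12). In the last round, $r_n(y')=\langle w,u_n\rangle>1/2$. Thus $y'$ is compatible with the whole list. Enlarge $d$ so that $\mathcal H_d$ contains $y'$ and the list, and begin the next stage.

*Step 3: the limit.* The increments of $y$ are mutually orthogonal, so the successive points converge to some $z\in B[0,1]$. Each $g_n$ is orthogonal to the increments of all later stages. Hence $z$ is compatible with the infinite list, and $r_n(z)>1/2$ at the end of every stage. Step 1 gives an instance with $\Delta_n\not\to0$, which contradicts universality. □

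For fixed $k\ge k_0$, these instances have $\sum_n\Delta_n\ge ck/\varepsilon$, which is unbounded as $\varepsilon\to0$. So a bound on $\sum_n\Delta_n$ in terms of $k$ alone, of the kind obtained in [7, 8] when the dimension is known, is incompatible with universality.

Theorems 6.3 and 8 differ by a factor of order $\log^4(2k/\varepsilon)$. We have not determined how much of this factor is needed, and Theorem 8 does not cover randomized methods.

### 4.2 Condition b cannot be dropped

If the values $\Theta_n^*$ are known, condition b is unnecessary. Applying (1) to $\max\{\Theta_n-\Theta_n^*,0\}$ gives $\limsup_n\Delta_n\le0$ under condition a and bounded subgradients. Without the values, even a much stronger oracle does not suffice.

**[Theorem 9]** (*Active constraints given by a black box*) Consider a deterministic method that, at each time $n$, evaluates $T$ at finitely many adaptively chosen points, outputs $u_n$, and is then shown the whole function $\Theta_n$. There are a 1-attracting nonexpansive $T$ and nonnegative 1-Lipschitz convex functions $\Theta_n$ such that

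$$\bigcap_{n\ge0}\Omega_n\ne\emptyset\qquad\text{and}\qquad\limsup_{n\to\infty}\Delta_n>0.\qquad□$$

**Proof.**

Write $x_i:=\langle x,e_i\rangle$ and $c_i:=1-2^{-i}$.

*Step 1: the mapping.* We maintain a set

$$S=\{x:x_1\in E,\ x_2\ge c\},$$

where $E$ is a compact interval of positive length. We also maintain a continuous convex function $f$ whose zero set is $S$, with $0\le f\le d^2(\cdot,S)$. Initially $E=[0,1]$, $c=c_1$ and $f=d^2(\cdot,S)$. Every answer $p$ given to the method will satisfy $f(p)>0$.

Whenever $S$ is shrunk to a set $S'$, replace $f$ by $\max\{f,\theta d^2(\cdot,S')\}$. Here $\theta\in(0,1]$ is so small that the values of $f$ at the finitely many earlier answers do not change.

When the method queries $T$ at $x$, first shrink $E$ so that $x_1\notin E$. Then answer $p:=\mathrm{prox}_f(x)$. If $p$ belonged to $S$, the bounds $0\le f\le\|\cdot-p\|^2$ would give $\partial f(p)=\{0\}$. Fact 1 would then yield $x=p\in S$, which is false. Thus $f(p)>0$.

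The successive functions increase to a convex function $f_\infty$. Its zero set is the nonempty intersection $S_\infty$ of the successive sets. Since $f_\infty\le d^2(\cdot,S_\infty)$, it is continuous. Raising $f$ while keeping $f(p)$ fixed preserves the relation $p=\mathrm{prox}_f(x)$. Therefore $T:=\mathrm{prox}_{f_\infty}$ reproduces every answer. By Fact 1, $T$ is 1-attracting nonexpansive and $\mathrm{Fix}(T)=S_\infty$. In particular, the method cannot make infinitely many queries at one instant of this construction, since it would do the same for $T$.

*Step 2: the functions.* We proceed in phases $i=1,2,\dots$, with $c=c_i$ during phase $i$. As long as $\langle u_n,e_{i+2}\rangle\le1/2$, present

$$\Phi_i(x):=\max\{x_2-c_i,\ 2^{-i-1}|x_{i+2}-1|\}.$$

The first time that $\langle u_n,e_{i+2}\rangle>1/2$, present $\Psi_i(x):=|x_{i+2}|$. Then shrink $S$ by raising $c$ to $c_{i+1}$, and begin the next phase.

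Let $t$ belong to all the intervals $E$. For any $c\ge c_{j+1}$, every point with $x_2=c$ and $x_{j+2}=0$ minimizes both $\Phi_j$ and $\Psi_j$ over $\{x:x_2\ge c\}$.

If some phase $i$ never ends, then $z:=te_1+c_ie_2+e_{i+2}$ minimizes all the presented functions over $S_\infty$. Throughout that phase, $\Theta_n^*=0$ and $\Delta_n\ge2^{-i-2}$.

If every phase ends, then $z:=te_1+e_2$ minimizes all of them over $S_\infty$. In this case $\Delta_n>1/2$ at the end of each phase. □

## 5. An Example: Adaptive Filtering in Persistent Noise

Proposition 5 holds for every sequence $(b_n)$. It can therefore be applied path by path, even when the inputs depend on past noise.

**[Example 10]** Let $(\mathcal F_n)$ be a filtration. Let $T$ be nonexpansive, and let $z\in\mathrm{Fix}(T)$ and $u_0\in T(\mathcal H)$ be deterministic. Suppose that $a_n\in B[0,1]$ is $\mathcal F_n$-measurable and $\zeta_n\in\mathbb R$ is $\mathcal F_{n+1}$-measurable. With $\gamma_n$ given by (2) and (6), define

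$$u_{n+1}:=T(u_n-\gamma_n\zeta_na_n),\qquad r_n:=\langle a_n,u_n-z\rangle.\tag{14}$$

Assume that, for constants $p\in[1,2]$ and $\kappa,\sigma>0$,

$$r_n\,\mathbb E[\zeta_n\mid\mathcal F_n]\ge\kappa|r_n|^p,\qquad\mathbb E[\zeta_n^2\mid\mathcal F_n]\le\sigma^2(1+r_n^2).\tag{15}$$

Two cases are covered.

1. (*Constrained LMS*) The observations are $y_n=\langle a_n,z\rangle+\xi_n$, where $\xi_n$ is $\mathcal F_{n+1}$-measurable, $\mathbb E[\xi_n\mid\mathcal F_n]=0$, and $\mathbb E[\xi_n^2\mid\mathcal F_n]$ is bounded by a constant. Take $\zeta_n:=\langle a_n,u_n\rangle-y_n$. Then (15) holds with $p=2$ and $\kappa=1$, and $r_n$ is the a priori excess error. This includes kernel LMS in a separable reproducing kernel Hilbert space with kernel bounded by one.

2. (*Randomly reversed subgradients*) In the setting of Theorem 6 with $N_0=0$, let $a_n$ be the normalized subgradient. Only $\zeta_na_n$ is observed, where $\zeta_n=\pm1$ and $\mathbb P(\zeta_n=1\mid\mathcal F_n)\ge(1+\kappa)/2$. The observed half-space thus need contain $z$ only with probability slightly above one half. The step size ignores signs, so it can be computed from the observations. By (10), condition (15) holds with $p=1$. □

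**[Proposition 11]** In Example 10, $r_n\to0$ almost surely. More precisely, there is an a.s. finite random variable $\Xi$ such that, a.s.,

$$\#\{n:|r_n|>\varepsilon\}\le\Xi\,k\,\varepsilon^{-2p}\log^4(2k/\varepsilon)$$

for all $\varepsilon\in(0,1]$ and $k\ge1$ with $\delta_k(z)\le\varepsilon/\Xi$. In Example 10.2, it follows that $\Delta_n\to0$ a.s. if the subgradients are bounded. □

**Proof.**

The step size $\gamma_n$ is $\mathcal F_n$-measurable, and $\sum_n\gamma_n^2\le26$ on every path. Nonexpansivity, (15) and $|r_n|\le\|u_n-z\|$ give

$$\mathbb E\big[\|u_{n+1}-z\|^2\mid\mathcal F_n\big]\le(1+\sigma^2\gamma_n^2)\|u_n-z\|^2-2\kappa\gamma_n|r_n|^p+\sigma^2\gamma_n^2.$$

By Fact 2, both $\nu:=\sup_n\nu_n$ and $A:=\sum_n\gamma_n|r_n|^p$ are a.s. finite.

Fix a path on which they are finite. By (7), Proposition 5.2 applies to $v=(1,-z)$ with $\Lambda:=\max\{A,\|v\|\}$. Using it with $k+1$ and $\varepsilon/\nu$ gives the count, and hence $r_n\to0$. The last assertion follows from (10). □

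## References

[1] I. Yamada and N. Ogura. Adaptive Projected Subgradient Method for asymptotic minimization of sequence of nonnegative convex functions. *Numer. Funct. Anal. Optim.*, 25(7&8):593–617, 2004.

[2] K. Slavakis, I. Yamada, and N. Ogura. Theory and applications of set theoretic adaptive filtering with multiple a-priori convex constraints, Part II: Proof of convergence theorem. Technical report, IEICE, 2005.

[3] K. Slavakis and I. Yamada. The Adaptive Projected Subgradient Method constrained by families of quasi-nonexpansive mappings and its application to online learning. *SIAM J. Optim.*, 23(1):126–152, 2013.

[4] B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.*, 9(3):14–29, 1969.

[5] J.-L. Goffin and K. C. Kiwiel. Convergence of a simple subgradient level method. *Math. Program.*, 85:207–211, 1999.

[6] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. ICML*, 2003.

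[7] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In *Proc. NeurIPS*, 2021.

[8] Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, and D. Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

[9] Y. Engel, S. Mannor, and R. Meir. The kernel recursive least-squares algorithm. *IEEE Trans. Signal Processing*, 52(8):2275–2285, 2004.

[10] N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. In *Proc. ICML*, 2009.

[11] J. He, D. Zhou, and Q. Gu. Uniform-PAC bounds for reinforcement learning with linear function approximation. In *Proc. NeurIPS*, 2021. arXiv:2106.11612.

[12] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10(1):154–166, 1982.

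[13] S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. In *Proc. AISTATS*, 2021.

[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[16] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.
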